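# Lower Bounds for Moment Control in Joint Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint Markov decision process (JMDP) specifies how the returns of counterfactual actions depend on one another. Its Bellman recursions keep an entry for every tuple of state–action pairs. On a model of size $N$, a mixed moment of order $n$ therefore costs about $N^n$ operations, whereas a marginal moment costs about $N$. We show how much of this cost can be removed. Computing one order-$n$ moment of the optimal joint law to high accuracy takes time $N^{n-1-o(1)}$ under the Strong Exponential Time Hypothesis. For $n=3$, it takes time $N^{\omega-o(1)}$ under the $k$-Clique hypothesis, where $\omega$ is the matrix multiplication exponent. Both bounds also apply to deciding whether a single optimal tie changes the joint law. An algorithm based on rectangular matrix multiplication matches the second bound. It matches the first up to a term in the exponent that vanishes as $n$ grows. Finally, we prove unconditionally that subtraction-free computation needs $N^n/\mathrm{polylog}\,N$ operations.

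## 1 Introduction

Kaya et al. (2026a) introduced JMDPs to retain the dependence among the outcomes of different actions. Kaya et al. (2026b) extended the framework to control. They proved that greedy distributional iteration converges when the optimal policy is unique, and that second moments converge when all optimal policies agree on them.

The object of interest is the vector of action returns at one state. After one transition, however, its coordinates can occupy different states. The control operator of Kaya et al. (2026b) is therefore indexed by *configurations*, which are tuples of state–action pairs. For moments of order $n$, this gives a table with $(|\mathcal S||\mathcal A|)^n$ entries, even if only one is wanted. It is not clear that so much work is needed. Branches at different states move independently, and under a deterministic policy their only interaction after the first step is to merge.

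We prove that this weak interaction forces nearly the whole cost. Signed combinations of merging events can simulate equality tests between branches. With these tests, $n-1$ branches can store an assignment to a Boolean formula while the last branch checks it. The branch lost to checking reflects a real saving, since an algorithm can work with arrays of only $n-1$ state indices.

Let $\omega_n$ be the exponent of multiplying an $N\times N$ matrix by an $N\times N^{n-2}$ matrix. The exponents of $N$ that we obtain are as follows.

| Computation | Order | Lower bound | Upper bound |
|---|---|---|---|
| Unrestricted | $n=3$ | $\omega$, under $k$-Clique | $\omega$ |
| Unrestricted | $n\ge4$ | $n-1$, under SETH | $\omega_n=n-1+o_{n\to\infty}(1)$ |
| Subtraction-free | $n\ge2$ | $n$, unconditional | $n$, by the Bellman recursion |

These results concern exact or high-accuracy computation, which is what geometric convergence of a Bellman recursion provides. For a fixed additive error, Monte Carlo rollouts avoid the table.

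**Contributions.**

- We prove the unrestricted lower bounds for JMDPs with $n$ actions, any fixed rational discount, and a unique optimal policy with action gap at least $1/2$ (Theorem 1).
- We show that the same bounds hold for checking the order-$n$ version of the common fixed-point condition of Kaya et al. (2026b). They hold even if there is one tie and the condition is satisfied at every lower order (Corollary 1.1).
- We compute the same-state moments of the greedy iterates with exponent $\omega_n<n$ for every $n\ge3$ (Theorem 2).
- We prove that the configuration recursion is optimal among subtraction-free computations, up to logarithmic factors (Theorem 3).

## 2 Related work

**Return moments.** Marginal return moments satisfy Bellman equations indexed by single states (Sobel, 1982; Bellemare et al., 2023). Kaya et al. (2026a) give the order-$n$ joint recursion, and Kaya et al. (2026b) give the configuration operator for control. Neither paper proves a computational lower bound.

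**Meeting of random walks.** Second joint moments are closely related to SimRank, a discounted meeting probability of two walks (Jeh and Widom, 2002). Maehara et al. (2014) express SimRank through independent walks and a diagonal correction. McAvoy (2026) uses a diagonal correction to compute pairwise meeting times. Our main concern is three or more walks.

**Disjoint paths.** The configuration recursion resembles the pebbling algorithm for disjoint paths in acyclic graphs (Fortune et al., 1980). Cao et al. (2026) recently improved that algorithm by evaluating a path polynomial with a first-collision circuit. Theorem 2 also expands over collisions. We claim neither that principle nor the diagonal correction as new, and we use them to show that our lower bounds are nearly attained. Known reductions from clique to disjoint paths (Slivkins, 2010; Akmal et al., 2024) concern detection and give smaller exponents, such as about $\omega n/6$ for $n$ disjoint shortest paths.

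**Lower-bound methods.** Dividing the variables of a formula into blocks is standard (Williams, 2005; Pătraşcu and Williams, 2010). The two sweeps in our clique reduction adapt the cyclic windows of Lincoln et al. (2018). One of our signed sums is the inclusion–exclusion formula of Ryser (1963). The subtraction-free bound uses the parse-tree and product-decomposition methods of Valiant (1980) and Jerrum and Snir (1982).

## 3 Preliminaries

### 3.1 JMDPs and greedy iteration

A finite JMDP is a tuple $(\mathcal S,\mathcal A,\gamma,J)$. Here $J(\cdot\mid s)$ is the law of a table $((R^a,S'^a))_{a\in\mathcal A}$ of rewards in $[0,1]$ and successor states. At each time, every state draws an independent table.

A *branch* started at $(s,a)$ takes action $a$ and then follows a deterministic policy $\pi$, always reading the table of its current state. Its discounted return is $Z^\pi(s,a)$. After the first step, branches move independently until they meet, and then stay together. For $h=((s_i,a_i))_{i=1}^n$, set
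$$M^\pi(h)=\mathbb E\prod_{i=1}^n Z^\pi(s_i,a_i).$$
When $\mathcal A=[n]=\{1,\dots,n\}$, we write $h_s=((s,a))_{a\in[n]}$.

To describe greedy iteration from zero, take independent tables $((R^a_{k,s},S'^a_{k,s}))_a\sim J(\cdot\mid s)$ and define
$$Z_0=0,\qquad Y_k(s)=Z_k(s,\sigma_k(s)),\qquad Z_k(s,a)=R^a_{k,s}+\gamma Y_{k-1}(S'^a_{k,s}).\tag{1}$$
The selector $\sigma_k$ is greedy for $q_k=\mathbb EZ_k$, and $q_k$ follows ordinary value iteration. Conditioning on the tables with index $k$ shows inductively that $(Z_k(s_i,a_i))_i$ has the law $\eta_k(h)$ produced by the control operator of Kaya et al. (2026b).

**Condition 1 (Unique optimal policy).** Each state has exactly one optimal action $\pi^*(s)$. The smallest gap in $Q^*$ between this action and another action at the same state is denoted by $\Delta^*$.

**Condition 2 (Agreement at order $n$).** All optimal deterministic stationary policies have the same mixed return moments of order at most $n$.

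Condition 1 and the case $n=2$ of Condition 2 are the two conditions of Kaya et al. (2026b).

### 3.2 Cost model and hardness hypotheses

Each $J(\cdot\mid s)$ is given as a finite list of tables and their probabilities. The *size* of the JMDP is
$$N=\sum_{s\in\mathcal S}|\operatorname{supp}J(\cdot\mid s)|.$$
Probabilities and rewards are binary fractions with $O(\log N)$ bits. The order $n$, the number of actions, and the rational discount $\gamma\in(0,1)$ are constants. Expanding products in (1) gives the usual moment recursion, at a cost of $O(N^n)$ operations per backup. All our hard instances have $N=\Theta(|\mathcal S|)$.

**Definition 1.** Consider an algorithm that receives a JMDP with $n$ actions satisfying Condition 1, a state $s$, and $\varepsilon\in(0,1/2)$. It has *exponent $\alpha\ge1$ at order $n$* if it returns $M^{\pi^*}(h_s)$ within $\varepsilon$ in time
$$O\bigl(N^\alpha\,\mathrm{polylog}(1/\varepsilon+1/\Delta^*)\bigr).$$
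Let $\alpha_n$ be the infimum of these exponents.

Algorithms run on a word RAM and may be randomized with bounded error. We use two standard hypotheses in this model.

- The *Strong Exponential Time Hypothesis* (SETH) is due to Impagliazzo and Paturi (2001). By the sparsification lemma (Impagliazzo et al., 2001), it implies the following. For every $\rho<1$, there is $\kappa$ such that satisfiability of CNF formulas with $v$ variables and at most $\kappa v$ clauses cannot be decided in time $2^{\rho v}\mathrm{poly}(v)$.
- The *$k$-Clique hypothesis* implies that, for each fixed $k$, detecting a $3k$-clique among $v$ vertices takes time $v^{\omega k-o(1)}$ (see Akmal et al., 2024, Hypothesis 6).

We have $\omega_3=\omega$. Splitting into square blocks gives $n-1\le\omega_n\le n-3+\omega<n$ for $n\ge3$. Lotti and Romani (1983) proved that $\omega_n-(n-1)\to0$ as $n\to\infty$.

## 4 Simulating equality tests with merging branches

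Two branches that meet cannot separate again, so a meeting cannot directly serve as a test within a longer computation. We instead compare a copy of the environment in which they can meet with a copy in which they cannot. Among trajectories that end apart, the difference between the copies isolates those that would have met.

**Definition 2.** A *test program* has $n$ registers with values in a finite set $X$, initial values $x^0_1,\dots,x^0_n$, and a fixed sequence of instructions of two kinds.

- A *move* on register $i$ is given by a map $\phi:X\times\{0,1\}\to X\cup\{\bot\}$. It draws a fair bit $\xi$ and replaces $x_i$ by $\phi(x_i,\xi)$. The program aborts if the result is $\bot$.
- A *test* on two distinct registers aborts unless their values are equal.

The *acceptance probability* is the probability that the program never aborts.

**Proposition 1.** Consider a test program with $n\ge2$ registers, $T$ instructions, $m\ge1$ tests, and acceptance probability $p$. There is a JMDP with $n$ actions, size $O(2^mT|X|)$, and a state $s_0$ with the following properties.

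(a) It has exactly two optimal deterministic stationary policies, $\pi^+$ and $\pi^-$, which differ at one state. Every suboptimal action loses at least $1/2$.

(b) Any $n-1$ of the returns $Z(s,a)$ have the same joint law under both policies. If $p=0$, all the returns together have the same joint law.

(c) With $\theta=\gamma^{2T+2}/2$,
$$M^{\pi^+}(h_{s_0})-M^{\pi^-}(h_{s_0})=2^{1-2n-3m}\,\theta^n\,p.$$

Given the tables of the moves, the JMDP can be constructed in time nearly linear in the size bound.

*Proof.* Relabel the registers so that the first test, at position $t_1$, involves register 1.

*Step 1: copies.* A *copy* is a pair $c=(U,V)$, where $U$ is a set of test positions and $V\subseteq[n]$. Let $\mathcal C$ be the set of the $2^{m+n}$ copies, and put $\chi(c)=(-1)^{|U|+n-|V|}$.

Copy $c$ has states $(c,t,i,x)$ for $t\in\{0,\frac12,1,\dots,T\}$, $i\in[n]$, and $x\in X$. We call $i$ the *role* and $x$ the *value*. All copies share one absorbing sink. Within a copy, all actions have the same successor, and instruction $t$ takes two transitions.

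The first transition sends $(c,t-1,i,x)$ to $(c,t-\frac12,i,x)$, with one exception. If $t\in U$ tests registers $j<l$, then $(c,t-1,l,x)$ goes to $(c,t-\frac12,j,x)$.

The second transition leaves $(c,t-\frac12,i,x)$ as follows.

- If instruction $t$ does not involve register $i$, it goes to $(c,t,i,x)$.
- If instruction $t$ is a move $\phi$ on register $i$, it goes to $(c,t,i,\phi(x,\xi))$ for a fair bit $\xi$, or to the sink if $\phi(x,\xi)=\bot$.
- If instruction $t$ tests $j,l$ and $i\in\{j,l\}$, it goes to $(c,t,j,x)$ or $(c,t,l,x)$ with equal probability.

Each state $(c,T,i,x)$ leads to the sink. It is a *bonus state* if $i\in V$.

Start branch $i$ at $(c,0,i,x_i^0)$. For $I\subseteq[n]$, let $b_c(I)$ be the probability that every branch in $I$ reaches a bonus state.

*Step 2: cancellation.* We claim that
$$\sum_c\chi(c)\,b_c(I)=\begin{cases}2^{-m}p,&I=[n],\\0,&I\ne[n].\end{cases}\tag{2}$$

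Fix $U$. The transitions do not depend on $V$. For any $F\subseteq[n]$, the sum $\sum_{V\supseteq F}(-1)^{n-|V|}$ is 1 if $F=[n]$ and 0 otherwise. Summing over $V$ therefore leaves the probability that all branches in $I$ reach level $T$ and their final roles cover $[n]$. This proves (2) for $I\ne[n]$.

For $I=[n]$, call that probability $P_U$. Branches with distinct final roles have never met. A tuple of trajectories that never meet has the same probability for merging branches as for independent walkers. We may therefore compute $P_U$ with independent walkers, provided we exclude meetings.

For independent walkers, the law of the role–value pairs at integer levels does not depend on $U$. Define two kinds of events for these pairs.

- $E$ is the event that all walkers reach level $T$, their pairs are distinct at every integer level, and their final roles are distinct.
- For a test $t$ on registers $j,l$, $G_t$ is the event that both $(j,x)$ and $(l,x)$ are occupied at level $t-1$ for some $x$.

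On $E$, a meeting at a half-integer level occurs exactly when $G_t$ holds for some $t\in U$. Hence
$$\sum_U(-1)^{|U|}P_U=\mathbb E\Bigl[\mathbf 1_E\sum_U\prod_{t\in U}(\mathbf 1_{G_t}-1)\Bigr]=\Pr\Bigl(E\cap\bigcap_tG_t\Bigr).$$

We evaluate the last probability one instruction at a time. Suppose the roles at level $t-1$ are distinct, as they are initially. Regard the value of the walker with role $i$ as the content of register $i$. A move then acts exactly as in the program.

At a test, $G_t$ says that the test passes. The two walkers then have equal values, so their pairs at level $t$ are distinct exactly when they draw different roles. This has probability $1/2$. It keeps all roles distinct and leaves the register contents unchanged. Each test thus contributes an extra factor of $1/2$, which proves (2).

We also have, for every $I$,
$$\sum_c\chi(c)\,b_c(\{1\})\,b_c(I\setminus\{1\})=0.\tag{3}$$
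To see this, note that roles do not change before the first test. Each of the groups $\{1\}$ and $I\setminus\{1\}$ therefore has at most one branch taking part in that test. Toggling the membership of $t_1$ in $U$ leaves both factors unchanged and reverses $\chi$.

*Step 3: the start state and the tie.* Add states $s_0$ and $u$. At $s_0$, action 1 leads to $u$. The table at $s_0$ also draws one uniform copy $c'$. Each action $i\ge2$ leads to an entry state $(c',i)$, from which all actions lead to $(c',0,i,x_i^0)$.

The table at $u$ draws a uniform copy $c$ with $\chi(c)=1$. Let $\bar c$ be $c$ with $t_1$ toggled. Action 2 leads to $(\bar c,0,1,x_1^0)$, and all other actions lead to $(c,0,1,x_1^0)$.

Action 1 pays 1 at $s_0$ and at bonus states. It pays $1/2$ at every other state, including the sink. Action 2 pays $1/2$ at $u$. All remaining rewards are zero.

Let $\pi^+$ choose action 1 everywhere, and let $\pi^-$ differ from it by choosing action 2 at $u$. Under either policy,
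$$Z(s_0,i)=\mathbf 1\{i=1\}+\frac{\gamma}{2(1-\gamma)}+\theta B_i,\tag{4}$$
where $B_i$ indicates that branch $i$ reaches a bonus state.

Under $\pi^\pm$, branch 1 enters a uniform copy $c$ of sign $\pm1$, independently of $c'$. Suppose $1\in I$. Given $c$ and $c'$, the mean of $\prod_{i\in I}B_i$ is $b_c(I)$ if $c=c'$, and $b_c(\{1\})b_{c'}(I\setminus\{1\})$ otherwise. The terms with $c\ne c'$ have signed sum
$$\Bigl(\sum_c\chi(c)b_c(\{1\})\Bigr)\sum_{c'}b_{c'}(I\setminus\{1\})-\sum_c\chi(c)b_c(\{1\})b_c(I\setminus\{1\}),$$
which vanishes by (2) and (3). Therefore
$$\mathbb E^{\pi^+}\prod_{i\in I}B_i-\mathbb E^{\pi^-}\prod_{i\in I}B_i=\frac{2}{|\mathcal C|^2}\sum_c\chi(c)b_c(I)=2^{1-2n-3m}\,p\,\mathbf 1\{I=[n]\}.\tag{5}$$
If $1\notin I$, the difference is zero because no branch in $I$ visits $u$.

*Step 4: the three properties.* Away from $s_0$ and $u$, all actions share a successor and action 1 pays at least $1/2$ more than the others. At $u$, equation (5) with $I=\{1\}$ shows that all actions have the same expected continuation. Actions 1 and 2 thus tie, and the others lose $1/2$. At $s_0$, equation (4) gives action 1 a lead of at least $1-\theta\ge1/2$. This proves (a). Expanding the product of (4) over $i$ and applying (5) proves (c).

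The law of a binary vector is determined by the means of the products of its subsets of coordinates. Thus (5) proves (b) for returns from $s_0$.

To include the other returns, give $s_0$ depth 0, give $u$ and the entry states depth 1, and give $(c,t,i,x)$ depth $2t+2$. At time $\tau$, a branch from $s_0$ is at depth $\tau$ or in the sink. A branch from any other state is deeper or in the sink. Since the sink is deterministic, the two groups read disjoint sets of random tables and are independent. The second group never uses the policy at $u$, so its law is the same under both policies. This proves (b). ∎

## 5 Lower bounds for JMDP control

**Theorem 1.** Let $n\ge3$, and suppose that an algorithm has exponent $\alpha$ at order $n$, even only on instances with $\Delta^*\ge1/2$.

(i) If $\alpha<n-1$, then SETH is false.

(ii) For every fixed $k$, an $nk$-clique in a graph with $v$ vertices can be detected in time $v^{\alpha(k+1)+o(1)}$.

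In particular, $\alpha_n\ge n-1$ under SETH, and $\alpha_3\ge\omega$ under the $k$-Clique hypothesis.

*Proof.* Take a test program with a constant number of tests, and apply Proposition 1. Setting the reward of either tied action at $u$ to zero gives a JMDP with $\Delta^*\ge1/2$. The two resulting JMDPs have optimal moments $M^{\pi^+}(h_{s_0})$ and $M^{\pi^-}(h_{s_0})$.

Either $p=0$ or $p\ge2^{-T}$. By Proposition 1(c), the two moments are therefore equal or differ by at least $2^{-O(T)}$. Running the algorithm on both JMDPs with $\log(1/\varepsilon)=O(T)$ decides whether $p>0$ in time
$$|X|^\alpha\,\mathrm{poly}(T,\log|X|).\tag{6}$$

In both programs below, a register is a bit string with a *main field* and a *scratch field*. Any deterministic update or check of one register is a move, and guessing a field takes one move per bit.

The subroutine $\mathrm{Read}(i)$, for $i<n$, has three parts. Register $n$ guesses a new main field, register $i$ guesses a new scratch field, and the two registers are tested. The test passes with positive probability. When it passes, register $n$ has acquired the main field of register $i$ and kept its own scratch field. The main field of register $i$ is unchanged.

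*(i) Satisfiability.* Choose $\beta>0$ with $\rho=(1+\beta)\alpha/(n-1)<1$. Consider a formula with $v$ variables and at most $\kappa v$ clauses. Divide the variables into $n-1$ blocks of size at most $\ell=\lceil v/(n-1)\rceil$. Divide the clauses into as few groups as possible of size at most $\lceil\beta\ell\rceil$. The number of groups is at most $\kappa(n-1)/\beta+1$. Main fields have $\ell$ bits, and scratch fields have $\lceil\beta\ell\rceil$ bits.

Each register $i<n$ first guesses an assignment to block $i$. The program then treats each clause group as follows.

1. Register $n$ clears its scratch field.
2. For $i=1,\dots,n-1$, run $\mathrm{Read}(i)$. Register $n$ then marks in its scratch field the clauses of the group that the block just read satisfies.
3. Register $n$ aborts if a clause of the group is unmarked.

We have $p>0$ exactly when the formula is satisfiable. The number of tests is independent of $v$, while $T=O(v)$ and $|X|=O(2^{(1+\beta)v/(n-1)})$. Each entry of a move table takes polynomial time to compute. By (6), satisfiability is decided in time $2^{\rho v}\mathrm{poly}(v)$. Since $\rho$ does not depend on $\kappa$, SETH fails.

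*(ii) Cliques.* Add isolated vertices to make $v$ a power of two. A main field holds $k$ vertices and a scratch field holds one, so $|X|=v^{k+1}$. The graph has no loops, so adjacent vertices are distinct.

For $i<j<n$, the subroutine $\mathrm{Join}(i,j)$ checks that every vertex in the main field of $i$ is adjacent to every vertex in the main field of $j$. For each $r\in[k]$, it runs $\mathrm{Read}(i)$, saves the $r$th vertex in the scratch field of register $n$, and runs $\mathrm{Read}(j)$. It aborts unless the saved vertex is adjacent to all $k$ vertices just read.

The program has five stages.

1. Each register $i<n$ guesses a $k$-tuple and checks that it is a clique. Run $\mathrm{Join}(i,j)$ for all $i<j<n$.
2. Run $\mathrm{Read}(n-1)$. Registers $n-1$ and $n$ now hold the same tuple $x=(x_1,\dots,x_k)$.
3. For $r=1,\dots,k$, register $n-1$ guesses a vertex $y_r$ in its scratch field. It checks that $y_r$ is adjacent to $x_r,\dots,x_k$, and overwrites $x_r$ with $y_r$.
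4. For $r=k,\dots,1$, register $n$ guesses a vertex $y'_r$ in its scratch field. It checks that $y'_r$ is adjacent to $x_1,\dots,x_r$, and overwrites $x_r$ with $y'_r$.
5. Both registers clear their scratch fields and are tested. Register $n-1$ checks that $y$ is a clique. Run $\mathrm{Join}(i,n-1)$ for all $i\le n-2$.

Each check in stages 3 and 4 uses only entries that the register has not yet overwritten. The test in stage 5 forces $y=y'$, so the two sweeps together check every pair $(x_q,y_r)$. The program thus checks precisely that $x$, $y$, and the tuples in registers $1,\dots,n-2$ form an $nk$-clique. Hence $p>0$ exactly when such a clique exists.

There are $O(n^2k)$ tests and $T=O(\log v)$, so (6) proves (ii). If $n=3$ and $\alpha<\omega$, then $\alpha(k+1)<\omega k$ for large $k$, contrary to the $k$-Clique hypothesis. ∎

By part (ii), any exponent below $n$ beats exhaustive clique search by a polynomial factor for large $k$. The standard way to do so is fast matrix multiplication (Nešetřil and Poljak, 1985), which explains its appearance in Section 6.

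### 5.1 The cost of checking a tie

Kaya et al. (2026b) accommodate ties through Condition 2 at order two. At higher orders, checking this condition is subject to the same bounds as computing a moment.

**Corollary 1.1.** Let $n\ge3$ and $\alpha\ge1$. Conclusions (i) and (ii) of Theorem 1 also hold if Condition 2 at order $n$ can be decided in time $O(N^\alpha)$. This remains true for JMDPs with exactly two optimal deterministic stationary policies, under which any $n-1$ returns have the same joint law. The same holds for deciding whether these two policies have the same full joint law.

*Proof.* The JMDP of Proposition 1 satisfies the restrictions. By parts (b) and (c), each of the two properties holds exactly when $p=0$. One call therefore gives (6), and the rest of the proof is unchanged. ∎

## 6 Moment control with one fewer state index

We now avoid the full table by storing only its deviation from independent propagation. Add a symbol $*$ and put $\bar{\mathcal S}=\mathcal S\cup\{*\}$. Let $D\subseteq\bar{\mathcal S}^n$ be the set of tuples with two equal entries. It has $O(N^{n-1})$ elements.

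**Proposition 2.** Let $n\ge3$, let $A$ be a matrix indexed by $\bar{\mathcal S}$, and let $g:\bar{\mathcal S}^n\to\mathbb R$ vanish outside $D$. The values of $A^{\otimes n}g$ on $D$, and on any $O(N)$ further tuples, can be computed with $N^{\omega_n+o(1)}$ arithmetic operations.

*Proof.* Split $g$ into $\binom n2$ arrays, each supported on a set $\{y_i=y_j\}$. By linearity and symmetry, we may assume that $g$ is supported on $\{y_1=y_2\}$. Write its entries as $g(y,y_3,\dots,y_n)$.

Applying a matrix to one index of an array with $n-1$ indices costs $N^{\omega_n+o(1)}$. Entrywise products of such arrays, and sums over one index, cost $O(N^{n-1})$.

Consider the outputs $x$ with $x_i=x_j=z$. First apply $A$ to each index outside $\{1,2,i,j\}$, and omit these indices from the notation. Up to symmetry, three cases remain:
$$\begin{aligned}
\{i,j\}=\{1,2\}:&\quad\sum_yA(z,y)^2\,g(y),\\
\{i,j\}=\{2,3\}:&\quad\sum_yA(x_1,y)\Bigl[A(z,y)\sum_{y_3}A(z,y_3)\,g(y,y_3)\Bigr],\\
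\{i,j\}=\{3,4\}:&\quad\sum_yA(x_1,y)\Bigl[A(x_2,y)\sum_{y_3}A(z,y_3)\sum_{y_4}A(z,y_4)\,g(y,y_3,y_4)\Bigr].
\end{aligned}$$
The first case is one application of the entrywise square of $A$. Evaluated from the inside, the second passes through arrays indexed by $(y,z)$ and $(x_1,z)$. The third passes through $(y,y_3,z)$, $(y,z)$, $(y,x_2,z)$, and $(x_1,x_2,z)$. With the omitted indices restored, every array has at most $n-1$ indices. Each step is one of the operations above.

At a further tuple $x$, the required value is
$$\sum_{y_3,\dots,y_n}\ \prod_{i\ge3}A(x_i,y_i)\ \sum_yA(x_1,y)A(x_2,y)\,g(y,y_3,\dots,y_n).$$
The inner sums for all $O(N)$ tuples form one product of an $O(N)\times O(N)$ matrix with an $O(N)\times O(N^{n-2})$ matrix. The outer sums cost $O(N^{n-1})$ in total. ∎

**Theorem 2.** Let $n\ge3$ and $K\ge1$. For the iterates (1), with any resolution of ties, all the moments
$$\mathbb E\prod_{i=1}^nZ_K(s,a_i),\qquad s\in\mathcal S,\quad a_1,\dots,a_n\in\mathcal A,$$
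can be computed exactly with $K^2N^{\omega_n+o(1)}$ arithmetic operations.

*Proof.* Value iteration gives the selectors in $O(KN)$ operations. Put $Y_k(*)=1$ and $f_k(x)=\mathbb E\prod_iY_k(x_i)$ for $x\in\bar{\mathcal S}^n$.

By (1), $Y_k=\Lambda_kY_{k-1}$ for a random matrix $\Lambda_k$. Row $s$ contains $\gamma$ in the column of the successor under action $\sigma_k(s)$, and the corresponding reward in column $*$. Row $*$ contains 1 in column $*$. All other entries vanish. The rows are independent of one another and of $Y_{k-1}$. Hence
$$f_k=\mathbb E[\Lambda_k^{\otimes n}]\,f_{k-1}.\tag{7}$$

Let $D^+$ consist of $D$ and all tuples containing $*$. At a tuple in $D^+$, equation (7) refers only to tuples in $D^+$. Indeed, an entry $*$ remains $*$, and two equal states either pass to the same successor or produce an entry $*$. Such a tuple involves at most $n-1$ distinct states. Enumerating their tables computes $f_k$ on all of $D^+$ in $O(N^{n-1})$ operations per step.

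Let $L_k=\mathbb E\Lambda_k$, and define
$$g_0=f_0,\qquad g_k=f_k-L_k^{\otimes n}f_{k-1}\quad(k\ge1).$$
A tuple outside $D$ selects distinct rows of $\Lambda_k$, and these are independent. Thus $g_k$ vanishes outside $D$ for $k\ge1$. So does $g_0$, which is supported on $(*,\dots,*)$.

Write $L_{k:j}=L_k\cdots L_{j+1}$, with $L_{k:k}$ the identity. Then
$$f_k=\sum_{j=0}^kL_{k:j}^{\otimes n}g_j,\qquad g_k|_D=f_k|_D-\sum_{j<k}\bigl(L_{k:j}^{\otimes n}g_j\bigr)\big|_D.\tag{8}$$
Each $L_k$ has $O(N)$ nonzero entries, so all the matrices $L_{k:j}$ cost $O(K^2N^2)$. The second identity in (8) then gives $g_1,\dots,g_{K-1}$ in order, using $O(K^2)$ applications of Proposition 2.

Finally, expand $\prod_iZ_K(s,a_i)$ by (1) and sum over the tables at $s$. Across all states and actions, this requires $f_{K-1}$ at $O(N)$ tuples. The first identity in (8) and Proposition 2 supply these values. ∎

**Corollary 2.1.** For $n\ge3$, we have $\alpha_n\le\omega_n$. Consequently, $\alpha_3=\omega$ under the $k$-Clique hypothesis, and $\alpha_n-(n-1)\to0$ under SETH.

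*Proof.* Put $e_k=\gamma^k/(1-\gamma)$, so that $\|q_k-Q^*\|_\infty\le e_k$. Let $K_0$ be the first $k$ at which the greedy action leads by more than $4e_k$ at every state. This holds once $6e_k<\Delta^*$. At step $K_0$, the same actions lead in $Q^*$ by more than $2e_{K_0}$, so $\sigma_k=\pi^*$ for all $k\ge K_0$.

Using the same tables, the branches defining $Z_K$ and $Z^{\pi^*}$ receive the same first $K-K_0$ rewards. Both returns lie in $[0,1/(1-\gamma)]$. Their order-$n$ moments therefore differ by at most $n\gamma^{K-K_0}/(1-\gamma)^n$. Thus $K=O(\log(1/\varepsilon+1/\Delta^*))$ suffices.

After clearing denominators, the arrays in Theorem 2 have integer entries with $O(K\log N)$ bits. Exact arithmetic adds only a factor polynomial in $K$ and $\log N$. The remaining claims follow from Theorem 1 and the facts about $\omega_n$ in Section 3.2. ∎

## 7 Subtraction-free recursions

Equation (8) subtracts, while the Bellman recursion does not. We now show that this difference is essential.

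**Definition 3.** Fix a transition graph and its rewards, with an absorbing sink of reward zero. A *subtraction-free circuit* takes as inputs the probabilities $p_e$ of the transitions that do not enter the sink. It uses positive constants, binary additions, and binary multiplications. It must be correct for all admissible inputs, with the remaining probability at each state sent to the sink.

The circuit may depend arbitrarily on the graph. It may also multiply intermediate results, so the model includes nonlinear recursions built from smaller tables.

**Theorem 3.** For each $n\ge2$, there are JMDP transition graphs with $n$ actions, arbitrarily large size $N$, and episode length $O(\log^2N)$ for which every subtraction-free circuit computing one optimal moment $M(h_{s_0})$ has
$$\Omega\bigl(N^n/\log^{4n}N\bigr)$$
gates. On the same graphs, the Bellman moment recursion is a subtraction-free circuit with $O(N^n\log^2N)$ gates.

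*Proof.* For a large integer $w$, put
$$W=2^w,\qquad\ell=3\cdot2^{n-1}nw(w+1),\qquad T=w+\ell.$$
The states are $s_0$, the sink, and the pairs $(t,x)$ with $0\le t\le T$ and $x\in\{0,1\}^w$. *Layer $t$* consists of the edges
$$(t-1,x_1\cdots x_w)\to(t,x_2\cdots x_w\xi),\qquad\xi\in\{0,1\}.$$
Each edge $e$ has its own probability $p_e$.

At $s_0$, action $i$ leads to $(0,x^i)$, where $x^i$ is the $w$-bit expansion of $i-1$. Elsewhere, all actions have the same outcome, so $M(h_{s_0})$ does not depend on the policy. States at level $T$ pay 1 and lead to the sink. All other rewards are zero. Thus $N=\Theta(WT)$ and $T=\Theta(\log^2N)$.

The Bellman recursion is exact after $T+2$ backups. Its terms in which a branch enters the sink early vanish identically and can be dropped. This gives the upper bound.

*Step 1: the leading polynomial.* The moment is $\gamma^{n(T+1)}$ times the probability that all $n$ branches reach level $T$. This probability is a sum over tuples of paths that stay together after meeting. Each tuple contributes the product of $p_e$ over the union of its edges.

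The terms of highest degree, $nT$, come from paths that are vertex-disjoint at levels $0,\dots,T-1$. Call these tuples *linkages*, and identify each with its edge set and its monomial. Step 2 shows that linkages exist.

A correct circuit agrees with the moment on an open set, so it computes the same polynomial. At each addition whose inputs have different degrees, discard the input of lower degree. Since nothing cancels, the resulting circuit computes the part of highest degree. We may therefore assume that its monomials are exactly the linkages.

*Step 2: random paths.* Draw $n$ independent paths from the states $(0,x^i)$ by appending fair bits. The starting strings differ in their last $r=\lceil\log_2n\rceil$ bits, so two paths cannot meet at a level $t\le w-r$. At any later level, they meet with probability at most $2^{r-1-w}\le n/W$. For large $w$, a union bound shows that the paths form a linkage with probability at least $1/2$.

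Call the layers $t>w$ *late*. At each level $t\ge w$, the position of a path is uniform. Its edge in a late layer $t$ is uniform and depends only on the bits appended at times $t-w,\dots,t$.

*Step 3: balanced gates.* For a gate $g$, let $\mathcal F_g$ be the set of monomials of its polynomial. Let $\mathcal G_g$ be the set of monomials $b$ such that $ab$ is a linkage for every $a\in\mathcal F_g$.

Every linkage arises from a parse tree, obtained by unfolding the circuit and choosing one input at each addition. If $g$ occurs in that tree, the linkage lies in $\mathcal F_g\mathcal G_g$. This is because replacing the subtree at $g$ by any other parse tree of $g$ again gives a monomial of the output.

A linkage has $n\ell$ late edges. Descend its parse tree toward the child with more late edges, until their number is first at most $2n\ell/3$. It is then at least $n\ell/3$. Call a gate reached in this way *balanced*. Every linkage lies in $\mathcal F_g\mathcal G_g$ for some balanced gate $g$.

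*Step 4: each balanced gate covers little probability.* Fix a balanced gate $g$ and some $b_0\in\mathcal G_g$. For every $a\in\mathcal F_g$, the linkage $ab_0$ has $n$ edges in each layer, and equal in-degree and out-degree at each vertex of levels $1,\dots,T-1$. Two quantities are therefore the same for all $a\in\mathcal F_g$:

- the number $c_t$ of edges of $a$ in layer $t$;
- the *imbalance* of $a$, meaning out-degree minus in-degree, at each vertex of levels $1,\dots,T-1$.

We show that the random paths form a linkage in $\mathcal F_g\mathcal G_g$ with probability at most $(nT/W)^n$.

First suppose that some late layer has $c_t=n$ and another has $c_t=0$. Let $\partial$ be the set of vertices at levels $w,\dots,T-1$ with nonzero imbalance. These all lie on one linkage, so $|\partial|\le nT$.

In a linkage $ab\in\mathcal F_g\mathcal G_g$, every path has a late edge in $a$ and a late edge outside $a$. It thus has two consecutive late edges of which exactly one is in $a$. Their common vertex lies on no other path, so it belongs to $\partial$. Each random path hits $\partial$ with probability at most $nT/W$, and independence gives the bound.

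Otherwise, either no late layer has $c_t=n$, or none has $c_t=0$. Both $a$ and $b_0$ have at least $n\ell/3$ late edges, so in either case at least $\ell/3$ late layers have $0<c_t<n$. Call these layers *mixed*.

Let $H$ be the union of the edge sets in $\mathcal F_g$. Linkage monomials are multilinear, so every $b\in\mathcal G_g$ is disjoint from $H$. In each mixed layer, a linkage in $\mathcal F_g\mathcal G_g$ must therefore use an edge in $H$ and an edge outside $H$. If $H$ contains a fraction $\lambda$ of that layer, the random paths do so with probability
$$1-\lambda^n-(1-\lambda)^n\le1-2^{1-n}.$$
Some residue class modulo $w+1$ contains at least $\ell/(3(w+1))=2^{n-1}nw$ mixed layers. The events for these layers depend on disjoint bits. Their joint probability is at most $e^{-nw}\le W^{-n}$, which proves the bound in this case too.

By Steps 2 and 3, the balanced gates together cover probability at least $1/2$. Their number is thus at least $\frac12(W/(nT))^n=\Omega(N^n/\log^{4n}N)$. ∎

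## 8 Conclusion

Most of the cost of the configuration table is intrinsic to high-accuracy JMDP control. Without subtraction, its exponent $n$ is optimal, including for the second-moment recursion of Kaya et al. (2026b). For $n\ge3$, subtraction and matrix multiplication lower the exponent, but under SETH no algorithm lowers it by more than one. Under the $k$-Clique hypothesis, the exponent at order three is exactly $\omega$. The conditional lower bounds also apply to deciding whether one tie changes the joint law.

For fixed $n\ge4$, a gap of $\omega_n-(n-1)\le\omega-2$ remains. It closes if $\omega=2$, and the recently reported bound $\omega\le9/4$ (OpenAI, 2026) makes it at most $1/4$. We have not treated unrestricted algorithms at order two.
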